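\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{caption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}
\title{Optimal Flocking Time under a Graph Volume Constraint in Nonlinear Cucker--Smale Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast $N$ agents can flock in the Cucker--Smale model with discrete $p$-Laplacian coupling, $p\in(1,2)$, when the connected interaction graph may change freely but has volume at most $V$. Song and Park proved a lower bound on the flocking time of order $(N/V)(V/N^2)^{p/2}$. We show that, for bounded initial data drawn from a distribution $\rho$ and for $N\ll V\ll N^2$, the optimal time is $(W(\rho)+o(1))N/V$. This holds in every dimension, and $W(\rho)$ is the value of a linear program. The result rests on a new lower bound, valid for every $N$ and every network, and on networks that attain it asymptotically. In one dimension $W(\rho)$ is an optimal transport cost, which we compute for examples. These show that maximizing the energy dissipation is not optimal, and that a larger initial velocity variance can require fewer connections.
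\end{abstract}

\section*{I. Introduction}

The Cucker--Smale (C-S) model [1] describes agents that align their velocities through pairwise interactions. If the response to a velocity difference is sublinear, alignment can be completed in finite time [2], [3]. Upper bounds on this time are known for consensus on switching graphs [4] and, more recently, for infinite C-S ensembles on switching sender networks [5]. When connections are expensive, one also needs to know how many of them a given deadline requires.

Song and Park [6] addressed this question for the $p$-Laplacian model of $N$ agents in $\R^d$ on a connected time-varying graph $\G(t)$. Let $T_f$ be the flocking time, $\sigma^2$ the initial velocity variance, and $\vol(\G)$ the sum of the degrees. Their main result [6, Theorem 3.2] gives
\[
\int_0^{T_f}\vol(\G(t))^{1-p/2}\,dt\ \ge\ \frac{2(N\sigma^2)^{1-p/2}}{(2-p)\,d^{1-p/2}(2N)^{p/2}} .
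\]
Under the constraint $\vol(\G(t))\le V$, it yields
\begin{equation*}
T_f\ \ge\ \frac{(2\sigma^2/d)^{1-p/2}}{2-p}\,\Big(\frac{V}{N^2}\Big)^{p/2}\,\frac NV . \tag{1.1}
\end{equation*}
We know of no stronger earlier bound for this problem. It leaves open how the best achievable time $\Topt(V)$ scales with $V$, and which property of the initial data determines it.

This paper answers both questions. First, we prove a lower bound that is linear in the volume and needs no connectivity assumption (Theorem 3.2). It involves a functional $W$ of the initial distribution of positions and velocities. Second, we prove that this bound is asymptotically attained, including its constant. If the initial data are drawn from a compactly supported distribution $\rho$, then
\begin{equation*}
\Topt(V)=\big(W(\rho)+o(1)\big)\frac NV\qquad\text{as } \frac VN\to\infty,\quad \frac V{N^2}\to0 . \tag{1.2}
\end{equation*}
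This is our main result (Theorem 3.5). In this range it improves (1.1) by an unbounded factor of order $(N^2/V)^{p/2}$, and no further improvement of the leading term is possible. Third, we identify $W$ in one dimension with an optimal transport cost (Theorem 4.1), and we deduce an explicit lower bound in every dimension (Corollary 4.2). The order $N/V$ alone is elementary (Theorem 3.1), so the work lies in the exact constant.

Related optimization problems include sparse external control of C-S systems [7], optimal switching among given linear consensus protocols [8], and fastest discrete-time averaging under degree constraints [9]. Our methods draw on other sources. The use of the Hahn--Banach theorem to describe many-copy conversions that consume a small amount of catalyst comes from resource theories; see Fritz [10]. The optimal one-dimensional mechanism is counter-current exchange, which was studied for pairwise averaging, without a time cost, in [11] and [12]. Formula (4.2) is an analogue of the classical area target for heat exchanger networks [13].

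Section II fixes the model and collects preliminary estimates. Section III proves the lower bound and (1.2). Section IV evaluates the constant, and Section V discusses what remains open.

\section*{II. Background}

This section introduces the model, two basic estimates, and the facts on optimal transport that we use.

\subsection*{A. The Nonlinear C-S Model on Dynamic Networks}

Fix $p\in(1,2)$ and $\beta\in(0,1]$, as in [6]. Let $\psi(r)=(1+r^2)^{-\beta/2}$ and $\phi(s)=|s|^{p-2}s$, with $\phi(0)=0$. On vectors, $\phi$ acts componentwise. We write $\|\cdot\|_q$ for the $\ell^q$ norm on $\R^d$, and $\|\cdot\|=\|\cdot\|_2$. Note that
\begin{equation*}
0<\psi\le1,\qquad |\psi'|\le|(\log\psi)'|\le\beta/2\le1/2 . \tag{2.1}
\end{equation*}
A \emph{network} is a measurable family $\G(t)$ of simple undirected graphs on $N\ge2$ agents, with adjacency matrices $A(t)$ and volume $\vol(\G(t))=\sum_{i,j}A_{ij}(t)$. The model is
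\begin{equation*}
x_i'=v_i,\qquad v_i'=\sum_{j=1}^N A_{ij}(t)\,\psi_{ij}(t)\,\phi(v_j-v_i),\qquad \psi_{ij}=\psi(\|x_i-x_j\|). \tag{2.2}
\end{equation*}
Solutions are absolutely continuous, and differential relations hold almost everywhere.

For each coordinate $k$, $\max_i v_i^k$ is nonincreasing and $\min_i v_i^k$ is nondecreasing. Hence solutions are global, and $D(t)=\max_{i,j}\|v_i-v_j\|_\infty$ is at most $D_0=D(0)$. The mean velocity $\bar v$ is conserved, and the energy $E=\sum_i\|v_i-\bar v\|^2$ satisfies
\begin{equation*}
E'=-\sum_{i,j}A_{ij}\psi_{ij}\|v_i-v_j\|_p^p . \tag{2.3}
\end{equation*}
We put $\sigma^2=E(0)/N$ and $\ell_0=\max_{i,j}\|x_i(0)-x_j(0)\|$. The \emph{flocking time} $T_f$ is the first zero of $E$, and $T_f=\infty$ if there is none. For $2(N-1)\le V\le N(N-1)$, define
\[
\Topt(V)=\inf\{T_f:\ \G(t)\text{ is connected and }\vol(\G(t))\le V\text{ for all }t\}.
\]

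The following is a version of the standard $\ell^1$ contraction for monotone diffusions. With Gr\"onwall's inequality, it also gives uniqueness for (2.2).

\medskip\noindent\textbf{Lemma 2.1} (\emph{Stability}). Let $v_i'=\sum_j a_{ij}(t)\phi(v_j-v_i)$ and $u_i'=\sum_j b_{ij}(t)\phi(u_j-u_i)$, with bounded symmetric nonnegative weights. If $\|v_i-v_j\|_\infty\le D_0$ for all $i,j$, then
\[
\frac d{dt}\sum_i\|v_i-u_i\|_1\le d\,D_0^{p-1}\sum_{i,j}|a_{ij}-b_{ij}| .
\]

\noindent\emph{Proof.} It suffices to treat one coordinate. With $s_i=\operatorname{sgn}(v_i-u_i)$, the derivative equals
\[
\sum_{i,j}s_i(a_{ij}-b_{ij})\phi(v_j-v_i)-\frac12\sum_{i,j}b_{ij}(s_i-s_j)\big[\phi(v_i-v_j)-\phi(u_i-u_j)\big].
\]
If $s_i>s_j$, then $v_i-v_j>u_i-u_j$. Since $\phi$ is increasing, every term of the second sum is nonnegative. In the first sum, $|\phi(v_j-v_i)|\le D_0^{p-1}$. $\blacksquare$

\subsection*{B. Hub Graphs}

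Given a set $H$ of $h\ge1$ agents, called hubs, the \emph{hub graph} consists of all edges with an endpoint in $H$. It is connected and has volume at most $2h(N-1)$. On this graph,
\begin{equation*}
D'\le-h\,\big(\min_{i,j}\psi_{ij}\big)\,D^{p-1}. \tag{2.4}
\end{equation*}
Indeed, suppose that $D=v_i^k-v_j^k$. Every interaction contributes a nonpositive amount to $(v_i^k-v_j^k)'$. Moreover, each $l\in H$ is equal or adjacent to each of $i$ and $j$, and $(v_i^k-v_l^k)^{p-1}+(v_l^k-v_j^k)^{p-1}\ge D^{p-1}$.

\subsection*{C. Optimal Transport}

Section IV uses two standard results. Let $\mu_+$ and $\mu_-$ be finite measures of equal mass on Polish spaces, and let $c\ge0$ be lower semicontinuous. Kantorovich duality [14, Theorem 1.3] states that
\begin{equation*}
\min_\pi\int c\,d\pi=\sup_{f,g}\Big(\int f\,d\mu_+-\int g\,d\mu_-\Big). \tag{2.5}
\end{equation*}
Here $\pi$ ranges over the couplings of $\mu_+$ and $\mu_-$, and $f,g$ range over bounded continuous functions with $f(z)-g(\tilde z)\le c(z,\tilde z)$.

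If the measures are compactly supported on $\R$ and $c(a,b)=\Gamma(a-b)$ with $\Gamma:\R\to[0,\infty)$ convex, then the monotone coupling, which matches equal quantiles, is optimal [15, Theorem 2.9].

\section*{III. Optimal Flocking Time under a Volume Constraint}

We begin with the order of $\Topt$. The upper bound adapts the Lyapunov argument of Ha and Liu [16]; componentwise diameter estimates are also used in [5].

\medskip\noindent\textbf{Theorem 3.1} (\emph{Order of the Optimal Time}). Suppose $D_0>0$, and define $\ell_*$ by $\int_{\ell_0}^{\ell_*}\psi(r)\,dr=\sqrt d\,D_0^{3-p}/(3-p)$. For all $2(N-1)\le V\le N(N-1)$,
\[
\frac{\sigma^2}{d\,D_0^p}\,\frac NV\ \le\ \Topt(V)\ \le\ \frac{4D_0^{2-p}}{(2-p)\psi(\ell_*)}\,\frac NV .
\]

\noindent\emph{Proof.} By (2.3), $E'\ge-dD_0^pV$, which gives the lower bound.

For the upper bound, $\ell_*$ is finite because $\beta\le1$. Use a fixed hub graph with $h=\lfloor V/(2N-2)\rfloor\ge V/(4N)$ hubs. All distances are at most $\ell(t)=\ell_0+\sqrt d\int_0^tD(s)\,ds$. By (2.4),
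\[
\frac{d}{dt}\Big(\frac{\sqrt d\,D^{3-p}}{3-p}+h\int_{\ell_0}^{\ell(t)}\psi(r)\,dr\Big)\le0 .
\]
Thus $\ell(t)\le\ell_*$, and so $D'\le-h\psi(\ell_*)D^{p-1}$. Integration gives the claim. $\blacksquare$

\medskip
To find the exact constant, we replace the energy by the class of all additive quantities that one edge can consume only at a bounded rate. Let $\rho$ be a compactly supported probability measure on $\R^d\times\R^d$, with mean velocity $\bar v_\rho$. Let $X$ be the support of its position marginal. Call $\Phi:X\times\R^d\to\R$ \emph{admissible} if $\Phi$ and $\nabla_v\Phi$ are continuous and
\begin{equation*}
\psi(\|x-y\|)\,\big(\nabla_v\Phi(x,v)-\nabla_v\Phi(y,w)\big)\cdot\phi(v-w)\le2\qquad(x,y\in X,\ v,w\in\R^d). \tag{3.1}
\end{equation*}
Define
\begin{equation*}
J_\rho(\Phi)=\int\big[\Phi(x,v)-\Phi(x,\bar v_\rho)\big]\,d\rho,\qquad W(\rho)=\sup_{\Phi\text{ admissible}}J_\rho(\Phi). \tag{3.2}
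\end{equation*}
This is an infinite-dimensional linear program that involves neither time nor graphs. We write $\rho_N=\frac1N\sum_i\delta_{(x_i(0),v_i(0))}$ for the initial empirical measure.

\medskip\noindent\textbf{Theorem 3.2} (\emph{Lower Bound Linear in the Volume}). Let $\lambda=\beta\sqrt d\,D_0/2$. Every network with $T_f<\infty$, connected or not, satisfies
\begin{equation*}
\int_0^{T_f}e^{\lambda t}\,\vol(\G(t))\,dt\ \ge\ N\,W(\rho_N). \tag{3.3}
\end{equation*}

\noindent\emph{Proof.} Let $\Phi$ be admissible for $\rho_N$, and put $g_i(t)=\nabla_v\Phi(x_i(0),v_i(t))$. By symmetry and (3.1),
\begin{equation*}
-\frac d{dt}\sum_i\Phi(x_i(0),v_i(t))=\frac12\sum_{i,j}A_{ij}\psi_{ij}(t)\,(g_i-g_j)\cdot\phi(v_i-v_j)\le\sum_{i,j}A_{ij}\frac{\psi_{ij}(t)}{\psi_{ij}(0)} . \tag{3.4}
\end{equation*}
Distances change at rate at most $\sqrt d\,D_0$, so (2.1) gives $\psi_{ij}(t)\le e^{\lambda t}\psi_{ij}(0)$. The integral of the left side of (3.4) over $[0,T_f]$ is $NJ_{\rho_N}(\Phi)$. Taking the supremum over $\Phi$ proves (3.3). $\blacksquare$

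\medskip
The converse needs two lemmas. The first shows that a state of small variance can be aligned exactly at small cost, even if a few agents are far from the mean.

\medskip\noindent\textbf{Lemma 3.3} (\emph{Final Alignment}). Let $0<\eta\le R$ and $0<\psi_*\le1$. Let $h$ be an integer with $1\le h\le\psi_*(\eta/(2R))^pN$, and put
\[
T_2=\frac{10\,\eta^{2-p}}{(2-p)\psi_*h}.
\]
Suppose that $\|v_i(0)-\bar v\|_\infty\le R$ for all $i$, that $E(0)\le N\eta^2$, and that $\psi(\ell_0+2\sqrt d\,RT_2)\ge\psi_*$. Then a finite sequence of hub graphs, each with $h$ hubs, gives $T_f\le T_2$.

\medskip\noindent\emph{Proof.} We may assume $\bar v=0$. For every network, $\psi_{ij}\ge\psi_*$ on $[0,T_2]$. We use three phases.

In the first phase, if more than $h$ agents have $\|v_i\|_\infty>2\eta$, make $h$ of them hubs. Keep this graph until some hub has $\|v_i\|_\infty=\eta$, and then repeat the test. By (2.3) and Jensen's inequality,
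\[
-E'\ge\psi_*\sum_{i\in H}\sum_j\|v_i-v_j\|_p^p\ge\psi_*N\sum_{i\in H}\|v_i\|_p^p\ge\psi_*Nh\eta^p .
\]
The phase therefore lasts at most $\eta^{2-p}/(\psi_*h)$. Each graph is kept for a time at least $\eta/(N(2R)^{p-1})$, so there are finitely many switches.

Now at most $h$ agents have $\|v_i\|_\infty>2\eta$. In the second phase, choose $h$ hubs that include all of them, and keep this graph for the time
\[
s=\frac{2R}{\psi_*N\eta^{p-1}}\le\frac{\eta}{h(2R)^{p-1}}\le\frac{\eta^{2-p}}h .
\]
An agent outside $H$ has $h$ neighbors. Its velocity components change by at most $h(2R)^{p-1}s\le\eta$, so they stay in $[-3\eta,3\eta]$. While $\max_iv_i^k>4\eta$, this maximum is attained at a hub. Since $h\le N/2$, it then decreases at rate at least $\psi_*(N-h)\eta^{p-1}\ge R/s$. It is therefore at most $4\eta$ at the end of the phase. The same argument applies to the minima, so $D\le8\eta$ at that time.

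In the third phase, keep the same graph. By (2.4), $D$ vanishes after a further time at most $(8\eta)^{2-p}/((2-p)\psi_*h)$. The three durations add up to at most $T_2$. $\blacksquare$

\medskip
The second lemma converts the value of (3.2) into a finite list of two-agent interactions, together with artificial velocity jumps of small total size.

Let $\rho$ be supported in $X\times Q$, where $Q=[-R,R]^d$, and fix $\eps\in(0,1)$. Choose finite sets $Y\subset X$ and $U\subset Q$, and continuous partitions of unity $(\chi_y)_{y\in Y}$ on $X$ and $(\theta_u)_{u\in U}$ on $Q$, such that
\[
\chi_y(y)>0,\qquad \chi_y(x)=0\ \text{ if }\|x-y\|\ge\eps,\qquad\theta_u(v)=0\ \text{ if }\|v-u\|_1\ge\eps^2 .
\]
Each $\omega_y=\int\chi_y(x)\,d\rho$ is positive, because $y\in X$. We discretize the initial and final distributions as
\[
\alpha=\sum_{y,u}\Big(\int\chi_y(x)\theta_u(v)\,d\rho\Big)\delta_{(y,u)},\qquad\omega=\sum_y\omega_y\,\delta_{(y,\bar v_\rho)} .
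\]
A \emph{label} is a point of $Y\times\R^d$. There are two kinds of \emph{moves} $m$ on labels, each with a price $c(m)$.

\begin{itemize}
\item An \emph{exchange} of duration $\tau>0$ has two inputs $(y_1,u_1(0))$ and $(y_2,u_2(0))$. Its outputs are $(y_1,u_1(\tau))$ and $(y_2,u_2(\tau))$, where
\begin{equation*}
u_1'=-u_2'=\psi(\|y_1-y_2\|)\,\phi(u_2-u_1). \tag{3.5}
\end{equation*}
Its price is $2\tau$.
\item A \emph{jump} has one input $(y,u)$ and one output $(y,\tilde u)$. Its price is $\|u-\tilde u\|_1/\eps$.
\end{itemize}
Let $\partial m$ be the sum of the Dirac masses at the inputs of $m$ minus the sum of those at its outputs.

\medskip\noindent\textbf{Lemma 3.4} (\emph{Decomposition into Moves}). Suppose $W(\rho)<\infty$. There are a finite set $\mathcal F$ of moves and weights $q_m>0$ such that
\begin{equation*}
\alpha-\omega=\sum_{m\in\mathcal F}q_m\,\partial m,\qquad\sum_{m\in\mathcal F}q_m\,c(m)\le P:=e^{\eps}W(\rho)+2\eps . \tag{3.6}
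\end{equation*}

\noindent\emph{Proof.} Let $\mathcal M$ be the vector space of finitely supported signed measures on $Y\times\R^d$ that give mass zero to each set $\{y\}\times\R^d$. For $\mu\in\mathcal M$, let $\Pi(\mu)$ be the infimum of $\sum q_mc(m)$ over all finite representations $\mu=\sum q_m\partial m$ with positive weights. Jumps alone provide such a representation. Thus $\Pi$ is finite, nonnegative and sublinear.

By the Hahn--Banach theorem, there is a linear functional $\Lambda\le\Pi$ on $\mathcal M$ with $\Lambda(\alpha-\omega)=\Pi(\alpha-\omega)$. Put $F(y,u)=\Lambda(\delta_{(y,u)}-\delta_{(y,0)})$, so that $\Lambda(\mu)=\int F\,d\mu$. Applied to jumps, the inequality $\Lambda\le\Pi$ shows that $F(y,\cdot)$ is $\eps^{-1}$-Lipschitz for the $\ell^1$ norm. Applied to exchanges, it gives
\begin{equation*}
\sum_{i=1}^2\big[F(y_i,u_i(0))-F(y_i,u_i(\tau))\big]\le2\tau \tag{3.7}
\end{equation*}
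for every solution of (3.5).

Adding the same vector to $u_1$ and $u_2$ preserves (3.5). Hence (3.7) also holds for the mollification $F_\delta$ of $F$ in the velocity variable. Dividing by $\tau$ and letting $\tau\to0$, we obtain
\[
\big(\nabla_vF_\delta(y_1,v)-\nabla_vF_\delta(y_2,w)\big)\cdot\phi(v-w)\le\frac2{\psi(\|y_1-y_2\|)}
\]
for all $y_1,y_2\in Y$ and $v,w\in\R^d$. Given $x_1,x_2\in X$, multiply by $\chi_{y_1}(x_1)\chi_{y_2}(x_2)$ and sum over $y_1,y_2$. Whenever this weight is nonzero, (2.1) bounds the right side by $2e^\eps/\psi(\|x_1-x_2\|)$. Therefore
\[
\Phi(x,v)=e^{-\eps}\sum_y\chi_y(x)F_\delta(y,v)
\]
is admissible. Since $F_\delta\to F$ uniformly as $\delta\to0$,
\[
\int\sum_y\chi_y(x)\big[F(y,v)-F(y,\bar v_\rho)\big]\,d\rho\le e^\eps W(\rho).
\]
Replacing $F(y,v)$ by $\sum_u\theta_u(v)F(y,u)$ changes the left side by at most $\eps^{-1}\eps^2=\eps$, and turns it into $\Lambda(\alpha-\omega)$. Thus $\Pi(\alpha-\omega)\le e^\eps W(\rho)+\eps$, and (3.6) follows from the definition of $\Pi$. $\blacksquare$

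\medskip
The moves in (3.6) cannot be executed as they stand. The model has no jumps, and an exchange may need velocities that no agent has. We will let a small fraction of the agents act as if they had those velocities, and use Lemma 2.1 to show that the resulting error does not grow.

\medskip\noindent\textbf{Theorem 3.5} (\emph{Exact Asymptotics of the Optimal Time}). Let $d\ge1$, $p\in(1,2)$ and $\beta\in(0,1]$. Let $\rho$ be a compactly supported probability measure whose position marginal has support $X$. For each $N$, take initial data with $x_i(0)\in X$ and $\|v_i(0)\|_\infty\le R$, where $R$ is fixed, and suppose that $\rho_N\to\rho$ weakly. If $V_N/N\to\infty$ and $V_N/N^2\to0$, then
\[
\lim_{N\to\infty}\frac{V_N}N\,\Topt(V_N)=W(\rho).
\]
The limit is finite, and it is positive unless the velocity marginal of $\rho$ is a point mass. Networks with finitely many switches suffice to approach it.

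\medskip\noindent\emph{Proof.} \emph{Step 1: lower bound.} By Theorem 3.1, $\Topt(V_N)=O(N/V_N)\to0$. A function $\Phi$ that is admissible for $\rho$ restricts to one that is admissible for $\rho_N$, and $J_{\rho_N}(\Phi)\to J_\rho(\Phi)$. Theorem 3.2 gives
\[
V_N\,\Topt(V_N)\exp\big(\sqrt d\,R\,\Topt(V_N)\big)\ge NJ_{\rho_N}(\Phi).
\]
Hence $\liminf(V_N/N)\Topt(V_N)\ge W(\rho)$. In particular, $W(\rho)<\infty$.

\smallskip
\emph{Step 2: initial labels.} Fix a small $\eps>0$, and take $\mathcal F$ and $q_m$ from Lemma 3.4. Let $S$ be the finite set consisting of $Y\times(U\cup\{\bar v_\rho\})$ and all inputs and outputs of moves in $\mathcal F$. Let $\Delta$ be the $\ell^1$ diameter of the union of $Q$ and the velocities occurring in $S$. Since every $\omega_y$ is positive, there is a probability measure $\kappa$ on $S$, positive at every point, with position marginal $(\omega_y)$. Choose $\gamma\in(0,1)$ and then an integer $L\ge1$ such that
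\begin{equation*}
\gamma\Delta\le\eps,\qquad\frac2L\sum_{m\in\mathcal F}q_m<\gamma\min_S\kappa . \tag{3.8}
\end{equation*}
None of these choices depends on $N$. Below, $o(1)$ refers to $N\to\infty$ with $\eps$ fixed.

Give each agent $i$ an independent random label $(y_i,u_i)\in S$ as follows. Choose $y_i=y$ with probability $\chi_y(x_i(0))$. Then, with probability $1-\gamma$, draw $u_i$ with the probabilities $\theta_u(v_i(0))$. With probability $\gamma$, call the agent \emph{exceptional} and draw $u_i$ from $\kappa$ conditioned on the position $y_i$.

By weak convergence, the expected label frequencies tend to $(1-\gamma)\alpha+\gamma\kappa$. By Chebyshev's inequality, for large $N$ we can fix an outcome with label frequencies $(1-\gamma)\alpha+\gamma\kappa+o(1)$ and at most $2\gamma N$ exceptional agents. For this outcome,
\begin{equation*}
\|x_i(0)-y_i\|<\eps\ \text{ for all }i,\qquad\sum_i\|v_i(0)-u_i\|_1\le(\eps^2+2\gamma\Delta)N\le3\eps N. \tag{3.9}
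\end{equation*}

\smallskip
\emph{Step 3: evolution of the labels.} We update the labels in $L$ rounds. In each round, every move $m\in\mathcal F$ is applied
\[
n_m=\lfloor(1-\gamma)q_mN/L\rfloor
\]
times to agents that carry its input labels, and no agent is used twice in a round. By (3.6), if the first $j$ rounds can be executed, the label frequencies after them are
\[
(1-\gamma)\Big[\Big(1-\frac jL\Big)\alpha+\frac jL\,\omega\Big]+\gamma\kappa+o(1).
\]
Every label in $S$ is then carried by at least $(\gamma\min_S\kappa-o(1))N$ agents, while a whole round uses at most $2N\sum_m q_m/L$ agents. By (3.8) and induction, all $L$ rounds can be executed for large $N$. At the end, all but $(\gamma+o(1))N$ agents have $u_i=\bar v_\rho$, so
\begin{equation*}
\sum_i\|u_i-\bar v_\rho\|_1\le(\eps+o(1))N. \tag{3.10}
\end{equation*}

\smallskip
\emph{Step 4: the network.} Within each round, treat the moves one after another. Jumps only change labels and take no time. For an exchange $m$ of duration $\tau_m$, the selected agents form two disjoint sets of size $n_m$, one for each input. Put
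\[
r_m=\Big\lfloor\frac{V_N-2N}{2n_m}\Big\rfloor .
\]
The ratio $n_m/N$ has a positive limit. The assumptions on $V_N$ therefore give $1\le r_m\le n_m$ for large $N$, and $2n_mr_m=(1-o(1))V_N$.

Join the two sets by an $r_m$-regular bipartite graph for the time $\tau_m/r_m$. Let $B(t)$ be the adjacency matrix of this sequence of bipartite graphs. Define $\G(t)$ as the union of $B(t)$ with a fixed path through all agents. Then $\G(t)$ is connected and has volume at most $V_N$. The total duration is
\begin{equation*}
T_1=L\sum_{m\text{ exchange}}\frac{\tau_m}{r_m}\le(1+o(1))\frac N{V_N}\sum_{m\text{ exchange}}2\tau_mq_m\le(P+o(1))\frac N{V_N}. \tag{3.11}
\end{equation*}

\smallskip
\emph{Step 5: comparison with the true solution.} During an exchange $m$, let the label velocities of the selected agents follow (3.5), accelerated by the factor $r_m$. The other labels stay fixed. Between jumps, we then have exactly
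\[
u_i'=\sum_jB_{ij}(t)\,\psi(\|y_i-y_j\|)\,\phi(u_j-u_i).
\]
Let $(x_i,v_i)$ solve (2.2) on $\G(t)$. The path has volume less than $2N$, and agents move with speed at most $\sqrt d\,R$. By (2.1) and (3.9), for $t\le T_1$,
\[
\sum_{i,j}\big|A_{ij}\psi_{ij}(t)-B_{ij}\psi(\|y_i-y_j\|)\big|\le2N+V_N\big(\eps+\sqrt d\,RT_1\big).
\]
By (3.11) and $T_1\to0$, the integral of this expression over $[0,T_1]$ is at most $(P\eps+o(1))N$. The total $\ell^1$ size of all jumps is
\[
L\sum_{m\text{ jump}}n_m\,\eps\,c(m)\le P\eps N .
\]
Applying Lemma 2.1 between jumps, and using (3.9) and (3.10), we find
\[
\frac1N\sum_i\|v_i(T_1)-\bar v_\rho\|_1\le\big(4+P+d(2R)^{p-1}P\big)\eps+o(1).
\]
Now $P\le3W(\rho)+2$ and $\|v_i-\bar v_\rho\|_\infty\le2R$. Hence there is a constant $C$, independent of $\eps$ and $N$, such that for large $N$
\[
E(T_1)\le\sum_i\|v_i(T_1)-\bar v_\rho\|^2\le C\eps N .
\]

\smallskip
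\emph{Step 6: exact alignment.} We may assume $\eta:=\sqrt{C\eps}\le2R$. Starting at time $T_1$, apply Lemma 3.3 with $2R$ in place of $R$, and with
\[
h=\lfloor V_N/(2N)\rfloor,\qquad\psi_*=\psi(1+\diam X).
\]
Its hypotheses hold for large $N$, because $h\to\infty$, $h/N\to0$ and $T_1+T_2\to0$. The hub graphs are connected and have volume at most $V_N$. Therefore
\[
\limsup_{N\to\infty}\frac{V_N}N\,\Topt(V_N)\le e^\eps W(\rho)+2\eps+\frac{20\,(C\eps)^{1-p/2}}{(2-p)\psi_*}.
\]
Letting $\eps\to0$ proves the limit. Its positivity follows from the lower bound in Theorem 3.1. $\blacksquare$

\medskip\noindent\textbf{Remark 3.6} (\emph{Consequences for the Time--Volume Relation}).

(i) Random data: The hypotheses on the initial data hold almost surely for independent samples from any compactly supported $\rho$. This includes the planar distribution used in the experiments of [6].

(ii) Volume needed for a deadline: Suppose $W(\rho)>0$, $T_{\max}\to0$ and $NT_{\max}\to\infty$. Apply Theorem 3.5 with $V_N=(1\pm\delta)W(\rho)N/T_{\max}$ for small $\delta>0$, and use that $\Topt$ is nonincreasing. The least volume that permits flocking by time $T_{\max}$ is then seen to be
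\[
(1+o(1))\,\frac{W(\rho)\,N}{T_{\max}} .
\]

(iii) Uniformity in $V$: For every $\delta>0$ there is a $K$ such that $|(V/N)\Topt(V)-W(\rho)|\le\delta$ for all large $N$ and all $KN\le V\le N^2/K$. Otherwise a diagonal sequence of counterexamples would contradict Theorem 3.5.

\section*{IV. Evaluation of the Constant and Examples}

\subsection*{A. A Transport Formula in One Dimension}

Let $d=1$. By translation we may assume $\bar v_\rho=0$. Define measures $\mu_+$ on $X\times(0,\infty)$ and $\mu_-$ on $X\times(-\infty,0)$ by
\[
\int f\,d\mu_+=\int_{v>0}\int_0^vf(x,a)\,da\,d\rho,\qquad\int f\,d\mu_-=\int_{v<0}\int_v^0f(x,b)\,db\,d\rho .
\]
They record the velocity levels that the agents must cross, and both have mass $M=\frac12\int|v|\,d\rho$. For $a>b$, put
\[
c\big((x,a),(y,b)\big)=\frac{2}{\psi(|x-y|)\,(a-b)^{p-1}} .
\]
This is the time integral of volume spent per unit of momentum passed between these two states.

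\medskip\noindent\textbf{Theorem 4.1} (\emph{Transport Formula}). For $d=1$,
\begin{equation*}
W(\rho)=\min\Big\{\int c\,d\pi:\ \pi\text{ is a coupling of }\mu_+\text{ and }\mu_-\Big\}. \tag{4.1}
\end{equation*}

\noindent\emph{Proof.} Write $z\succ\tilde z$ if the velocity of $z$ is larger than that of $\tilde z$. Condition (3.1) says that $G=\partial_v\Phi$ satisfies
\begin{equation*}
G(z)-G(\tilde z)\le c(z,\tilde z)\qquad\text{whenever }z\succ\tilde z. \tag{$*$}
\end{equation*}
Also $J_\rho(\Phi)=\int G\,d\mu_+-\int G\,d\mu_-$. Integrating $(*)$ against a coupling proves ``$\le$'' in (4.1).

For the converse, note that $1/\psi$ is increasing and subadditive on $[0,\infty)$, since $\beta\le1$. As $r^{1-p}$ is decreasing, it follows that
\[
c(z_1,z_3)\le c(z_1,z_2)+c(z_2,z_3)\qquad\text{whenever }z_1\succ z_2\succ z_3 .
\]
Take $f,g$ as in (2.5), with $|f|,|g|\le K$. Extend $g$ by the value $K$ to $X\times[0,\infty)$, and define
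\[
G(z)=\min\Big\{g(z),\ \inf_{\tilde z:\,z\succ\tilde z}\big[g(\tilde z)+c(z,\tilde z)\big]\Big\}.
\]
Then $-K\le G\le g$, and $G\ge f$ on $X\times(0,\infty)$. The triangle inequality for $c$ gives $(*)$.

It remains to regularize $G$. The infimum is upper semicontinuous in $z$, so $G$ is Borel. Truncating each term of the infimum at $K$ does not change $G$. The truncated terms are $K$-Lipschitz in $x$, because $|\partial_xc|\le c/2$ and $c\le2K$ where the truncation is inactive. Thus $G$ is continuous in $x$ for each fixed velocity. Its mollification $G_\delta$ in the velocity is jointly continuous, and it satisfies $(*)$ by translation invariance. Hence $\Phi_\delta(x,v)=\int_0^vG_\delta(x,a)\,da$ is admissible. These functions converge uniformly to $\int_0^vG(x,a)\,da$, so
\[
W(\rho)\ge\int G\,d\mu_+-\int G\,d\mu_-\ge\int f\,d\mu_+-\int g\,d\mu_- .
\]
Now (2.5) gives ``$\ge$'' in (4.1). $\blacksquare$

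\subsection*{B. An Explicit Bound in Every Dimension}

Let $\nu$ be a compactly supported probability measure on $\R$ with mean zero, and let $M=\frac12\int|v|\,d\nu$. For $0<s<M$, define $a(s)>0>b(s)$ by
\[
\int(v-a(s))_+\,d\nu=M-s,\qquad\int(b(s)-v)_+\,d\nu=s,
\]
and put
\begin{equation*}
w(\nu)=2\int_0^M\frac{ds}{(a(s)-b(s))^{p-1}} . \tag{4.2}
\end{equation*}

\medskip\noindent\textbf{Corollary 4.2} (\emph{Explicit Constant}).

(i) If $d=1$ and $\nu$ is the centered velocity marginal of $\rho$, then
\[
w(\nu)\le W(\rho)\le w(\nu)/\psi(\diam X).
\]
In particular, $W(\rho)=w(\nu)$ when all agents start at one point.

(ii) Let $d$ and $N$ be arbitrary, and let $\nu_k$ be the empirical distribution of the numbers $v_i^k(0)-\bar v^k$. Every network with $T_f<\infty$ satisfies
\[
\int_0^{T_f}\vol(\G(t))\,dt\ \ge\ N\max_{1\le k\le d}w(\nu_k).
\]

\noindent\emph{Proof.} The functions $a(s)$ and $b(s)$ are the quantile functions of the velocity marginals of $\mu_+$ and $\mu_-$. Replacing $2r^{1-p}$ on $r\le1/n$ by its tangent at $1/n$ gives nonnegative convex functions on $\R$ that increase to $2r^{1-p}$ on $(0,\infty)$. By Section II.C and monotone convergence, $w(\nu)$ is the optimal cost between these marginals for the cost $2(a-b)^{1-p}$. Every coupling of the marginals lifts to a coupling of $\mu_+$ and $\mu_-$, by drawing positions from their conditional laws. Since $\psi(\diam X)\le\psi(|x-y|)\le1$, Theorem 4.1 gives (i).

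By (i), $w(\nu_k)$ is the supremum of $\int[\Phi(v)-\Phi(0)]\,d\nu_k$ over all $\Phi\in C^1(\R)$ with $(\Phi'(a)-\Phi'(b))\phi(a-b)\le2$ for all $a,b$. For such $\Phi$, the computation (3.4) and $\psi_{ij}\le1$ give
\[
-\frac d{dt}\sum_i\Phi(v_i^k-\bar v^k)\le\vol(\G(t)).
\]
Integration proves (ii). $\blacksquare$

\subsection*{C. Examples and Analysis}

Let $d=1$, let all agents start at one point, and take
\[
\nu=\frac\vartheta2(\delta_\xi+\delta_{-\xi})+(1-\vartheta)\delta_0,\qquad\xi>0,\quad0<\vartheta\le1 .
\]
Here $M=\vartheta\xi/2$ and $a(s)-b(s)=\xi$ for all $s$. Therefore
\begin{equation*}
W=\vartheta\,\xi^{2-p},\qquad\sigma^2=\vartheta\,\xi^2 . \tag{4.3}
\end{equation*}
The optimal coupling keeps the velocity difference across the edges constant, as in a counter-current heat exchanger. We draw three conclusions from (4.3).

First, the required volume is not monotone in the variance, although the bound (1.1) is (compare [6, Remark 3.3(ii)]). For $p=3/2$, the choice $(\vartheta,\xi)=(1,1)$ gives $\sigma^2=1$ and $W=1$. The choice $(\vartheta,\xi)=(1/4,4)$ gives $\sigma^2=4$ and $W=1/2$. By Remark 3.6(ii), the second population asymptotically needs half as many connections for the same deadline.

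Second, maximizing the energy dissipation is not optimal. Take $\vartheta=\xi=1$, $N$ even, and an integer $r=V/N\le N/2$. Join the two velocity classes by a fixed $r$-regular bipartite graph. Each class keeps a common position and velocity, so this graph maximizes the dissipation in (2.3) at every moment among graphs of volume at most $V$. The velocity gap starts at $2$ and satisfies $D'=-2r\psi D^{p-1}$. As $r\to\infty$, the flocking time is thus asymptotic to $2^{1-p}/((2-p)r)$. This exceeds the optimum by the factor $2^{1-p}/(2-p)$, which is unbounded as $p\to2$. Table I compares the values.

\begin{table}[ht]
\centering
\caption*{Table I. Flocking times and bounds in units of $N/V$, for velocities $\pm1$ and $N\ll V\ll N^2$}
\begin{tabular}{lcc}
\toprule
 & General $p$ & $p=3/2$\\
\midrule
Lower bound (1.1) from [6] & $\frac{2^{1-p/2}}{2-p}(V/N^2)^{p/2}$ & $2^{5/4}(V/N^2)^{3/4}\to0$\\[0.5ex]
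Lower bound of Theorem 3.1 & $2^{-p}$ & $2^{-3/2}$\\
Lower bound of Corollary 4.2 & $1$ & $1$\\
Optimal network (limit) & $1$ & $1$\\
Maximal dissipation graph (limit) & $2^{1-p}/(2-p)$ & $\sqrt2$\\
\bottomrule
\end{tabular}
\end{table}

Third, the assumption $V_N=o(N^2)$ cannot be dropped from Theorem 3.5. No velocity changes faster than $N(2\xi)^{p-1}$, so every network has $T_f\ge2^{1-p}\xi^{2-p}/N$. For $V_N=\delta N^2$ with fixed $\delta\in(0,1)$, this exceeds $WN/V_N$ by a constant factor whenever $\vartheta<2^{1-p}\delta$.

\section*{V. Conclusion and Discussion}

We have determined the leading term of the optimal flocking time in the nonlinear C-S model for $N\ll V\ll N^2$. In this range, optimal time multiplied by average degree converges to $W(\rho)$, which depends on the whole initial distribution. Thus the inequalities obtained from admissible functions account for every obstruction to fast flocking at leading order.

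Several questions remain. When $V$ is comparable to $N$ or to $N^2$, Theorem 3.1 gives the order of $\Topt$, but we have not found the exact constant. For dense graphs or small $N$, the bound (1.1) can still be better than ours. For $d\ge2$ we have the characterization (3.2) and explicit bounds, but no closed formula. Finally, the networks in Theorem 3.5 are planned centrally from the initial data, and the Hahn--Banach argument gives no rate of convergence. It would be useful to know how closely decentralized rules, or learned policies such as those of [6], can approach $W(\rho)$.

\section*{References}
\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}
\item F. Cucker and S. Smale, ``Emergent behavior in flocks,'' \emph{IEEE Transactions on Automatic Control}, vol. 52, no. 5, pp. 852--862, 2007.
\item S.-Y. Ha, T. Ha, and J.-H. Kim, ``Emergent behavior of a Cucker--Smale type particle model with nonlinear velocity couplings,'' \emph{IEEE Transactions on Automatic Control}, vol. 55, no. 7, pp. 1679--1683, 2010.
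\item J.-H. Kim and J.-H. Park, ``Complete characterization of flocking versus nonflocking of Cucker--Smale model with nonlinear velocity couplings,'' \emph{Chaos, Solitons \& Fractals}, vol. 134, 109714, 2020.
\item L. Wang and F. Xiao, ``Finite-time consensus problems for networks of dynamic agents,'' \emph{IEEE Transactions on Automatic Control}, vol. 55, no. 4, pp. 950--955, 2010.
\item S.-Y. Ha, X. Wang, and F. Zeng, ``Finite-time flocking of an infinite set of Cucker--Smale particles with sublinear velocity couplings,'' arXiv:2602.11555, 2026.
\item S. Song and J.-H. Park, ``Flocking time and graph volume in nonlinear Cucker--Smale models with dynamic networks,'' \emph{Journal of Information and Communication Convergence Engineering}, vol. 24, no. 2, pp. 155--164, 2026. arXiv:2611.22204.
\item M. Caponigro, M. Fornasier, B. Piccoli, and E. Tr\'elat, ``Sparse stabilization and control of alignment models,'' arXiv:1210.5739, 2012.
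\item O. Ron, M. Margaliot, and M. S. Branicky, ``Switching between linear consensus protocols: A variational approach,'' arXiv:1407.2399, 2014.
\item J.-C. Delvenne, R. Carli, and S. Zampieri, ``Optimal strategies in the average consensus problem,'' arXiv:0708.3220, 2007.
\item T. Fritz, ``Resource convertibility and ordered commutative monoids,'' arXiv:1504.03661, 2015.
\item J. Czartowski, A. de Oliveira Junior, and K. Korzekwa, ``Thermal recall: Memory-assisted Markovian thermal processes,'' \emph{PRX Quantum}, vol. 4, 040304, 2023.
\item T. Fritz and N. Rivera, ``Dynamics from iterated averaging,'' arXiv:2508.21416, 2025.
\item B. Linnhoff and S. Ahmad, ``Cost optimum heat exchanger networks---1. Minimum energy and capital using simple models for capital cost,'' \emph{Computers \& Chemical Engineering}, vol. 14, no. 7, pp. 729--750, 1990.
\item C. Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.
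\item F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.
\item S.-Y. Ha and J.-G. Liu, ``A simple proof of the Cucker--Smale flocking dynamics and mean-field limit,'' \emph{Communications in Mathematical Sciences}, vol. 7, no. 2, pp. 297--325, 2009.
\end{enumerate}

\end{document}
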